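# Short Proofs for the Subspace Powell–Yuan Trust-Region Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** Grapiglia, Yuan and Yuan showed that, under standard quasi-Newton updates started from a positive multiple of the identity, every Celis–Dennis–Tapia (CDT) step lies in the span of the objective and constraint gradients computed so far. We prove this theorem by one short induction, which uses no optimality conditions, treats all the updates at once and removes a strict feasibility hypothesis. We also give a short, self-contained convergence proof for their subspace algorithm, based on an estimate that bounds the penalty parameter directly. This proof uses their smoothness, boundedness, rank and subspace assumptions, together with Lipschitz continuity of the least-squares multiplier. The last condition is missing from the published statement, and an example shows that the statement is false without it.

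**Keywords** Constrained optimization · Trust-region methods · Subspace methods · CDT subproblem

**Mathematics Subject Classification** 90C30 · 90C53 · 49M37

## 1 Introduction

Let $f,h_1,\dots,h_m:\mathbb R^n\to\mathbb R$ be continuously differentiable. Our subject is the problem

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad c(x):=(h_1(x),\dots,h_m(x))^T=0. \tag{1.1}$$

All norms are Euclidean, and we write

$$g=\nabla f,\qquad A=(\nabla h_1,\dots,\nabla h_m),\qquad \lambda=A^+g,\qquad P=I-AA^+,\qquad p=Pg=g-A\lambda .$$

A subscript $k$ on these functions means evaluation at $x_k$. The Kuhn–Tucker points are those where $c=0$ and $p=0$.

Given a point $x_k$, a radius $\Delta_k>0$ and a symmetric matrix $B_k$, the method of Powell and Yuan [8] takes as its trial step $s_k$ a global solution of the CDT subproblem [1]

$$\min_d\ \phi_k(d):=g_k^Td+\tfrac12d^TB_kd\quad\text{s.t.}\quad \|c_k+A_k^Td\|\le\xi_k,\quad \|d\|\le\Delta_k. \tag{1.2}$$

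Here $0<b_2\le b_1<1$ are fixed, and $\xi_k$ may be chosen freely subject to

$$\min_{\|d\|\le b_1\Delta_k}\|c_k+A_k^Td\|\ \le\ \xi_k\ \le\ \min_{\|d\|\le b_2\Delta_k}\|c_k+A_k^Td\|. \tag{1.3}$$

Progress is measured by Fletcher's function $\psi_k=f-\lambda^Tc+\mu_k\|c\|^2$. Its predicted change is $D_k=Q_k-\mu_kR_k$, where

$$Q_k=p_k^Ts_k+\tfrac12s_k^TB_kP_ks_k-[\lambda(x_k+s_k)-\lambda_k]^T\big(c_k+\tfrac12A_k^Ts_k\big), \tag{1.4}$$

$$R_k=\|c_k\|^2-\|c_k+A_k^Ts_k\|^2\ge0. \tag{1.5}$$

In this notation the method reads as follows.

**Algorithm 1.1** (Powell–Yuan)

*Step 0.* Choose $x_1$, a symmetric $B_1$ and positive numbers $\Delta_1,\mu_1,\varepsilon_s$. Set $k=1$.

*Step 1.* Stop if $\|c_k\|+\|p_k\|\le\varepsilon_s$. Otherwise choose $\xi_k$ by (1.3) and find $s_k$ from (1.2).

*Step 2.* If $2Q_k>\mu_kR_k$, replace $\mu_k$ by $\max\{2\mu_k,\,2Q_k/R_k\}$. In either case we now have

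$$D_k\le-\tfrac12\mu_kR_k. \tag{1.6}$$

*Step 3.* Let $\rho_k=[\psi_k(x_k+s_k)-\psi_k(x_k)]/D_k$. Put $x_{k+1}=x_k+s_k$ if $\rho_k>0$ and $x_{k+1}=x_k$ otherwise, and put

$$\Delta_{k+1}=\begin{cases}\max\{\Delta_k,4\|s_k\|\},&\rho_k>0.9,\\ \Delta_k,&0.1\le\rho_k\le0.9,\\ \min\{\Delta_k/4,\|s_k\|/2\},&\rho_k<0.1.\end{cases}$$

*Step 4.* Choose a symmetric $B_{k+1}$, set $\mu_{k+1}=\mu_k$, increase $k$ by one and return to Step 1.

The main result of Grapiglia, Yuan and Yuan [5, Theorem 2.1] concerns the case where $B_1$ is a positive multiple of the identity and quasi-Newton updates are used. It says that (1.2) can then be solved within

$$G_k=\operatorname{span}\bigcup_{i=1}^k\{g_i,\nabla h_1(x_i),\dots,\nabla h_m(x_i)\}. \tag{1.7}$$

This extends a theorem of Wang and Yuan [10] on unconstrained problems. Related invariance properties of quasi-Newton matrices appear in Siegel [9] and in Gill and Leonard [4]; see [6, 12] for later work on subspace methods.

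The proof in [5] starts an induction with Yuan's multiplier theorem for the CDT subproblem [11], which calls for a strict feasibility hypothesis. It splits the subproblem into components in $G_k$ and $G_k^\perp$, and makes a separate calculation for each of three families of updates. We keep the orthogonal splitting of [5, 10], but run the induction on the range of $B_k-B_1$. The base case is then trivial, and the multiplier theorem, its hypothesis and the three calculations all drop out.

The other theorem of [5], Theorem 4.1 there, asserts global convergence of a subspace version of Algorithm 1.1. Its proof transfers two estimates of [8] to the subspace and refers to [8] for the remaining analysis. The tangential decrease in those estimates is expressed through the residual radius $(\Delta_k^2-\|(I-P_k)s_k\|^2)^{1/2}$, which has no evident lower bound unless $\|c_k\|$ is small relative to $\Delta_k$. Classical analyses of this kind [3, 8] therefore have to control the penalty parameter and the radius together. We show instead, under the assumptions of Sect. 4, that

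$$Q_k\le\Delta_k\big(C\|c_k\|-\kappa\|p_k\|^2\big),\qquad R_k\ge\kappa\Delta_k\|c_k\|^2$$

for positive constants $C$ and $\kappa$. The radius cancels from the test in Step 2, and what remains is the usual argument for unconstrained trust-region methods [2].

Our convergence theorem has one hypothesis not listed in [5], namely that $\lambda$ is Lipschitz continuous. This is used tacitly in [5, Lemma 4.3], where the change in $\lambda$ is absorbed into a term of order $\|s_k\|\|c_k\|$. We show that it cannot be omitted.

Section 2 proves the subspace theorem. Section 3 states the subspace algorithm, Sect. 4 proves its convergence, and Sect. 5 gives the counterexample. None of the proofs relies on a result from the references.

## 2 Subspace Properties

With the index $k$ suppressed, the corrections $B_{k+1}-B_k$ considered in [5] are

$$\begin{aligned}
&\text{PSB:}&&\frac{\delta s^T+s\delta^T}{s^Ts}-\frac{(\delta^Ts)\,ss^T}{(s^Ts)^2},&&\delta=y-Bs,\\
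&\text{Broyden family:}&&-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}+\theta\,(s^TBs)\,ww^T,&&w=\frac y{s^Ty}-\frac{Bs}{s^TBs},\\
&\text{damped BFGS [7]:}&&-\frac{Bss^TB}{s^TBs}+\frac{\eta\eta^T}{s^T\eta},&&\eta=\theta y+(1-\theta)Bs.
\end{aligned}$$

The vector $y_k$ is either $p_{k+1}-p_k$ or $g_{k+1}-g_k-(A_{k+1}-A_k)\lambda_k$. Each correction is a sum of outer products of linear combinations of $s$, $Bs$ and $y$. Thus

$$\operatorname{range}(B_{k+1}-B_k)\subset\operatorname{span}\{s_k,B_ks_k,y_k\},\qquad y_k\in G_{k+1}. \tag{2.1}$$

This also holds if an update is skipped, for instance after a rejected step.

**Theorem 2.1** *Let $B_1=\sigma I$ with $\sigma>0$. Suppose that, for every $k$, the step $s_k$ solves (1.2) and $B_{k+1}$ is a symmetric matrix satisfying (2.1). Let the columns of $Z_k$ be an orthonormal basis of $G_k$, and put $\bar g_k=Z_k^Tg_k$, $\bar A_k=Z_k^TA_k$ and $\bar B_k=Z_k^TB_kZ_k$. Then the solutions of (1.2) are exactly the vectors $Z_k\bar s$, where $\bar s$ solves*

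$$\min_{\bar d}\ \bar g_k^T\bar d+\tfrac12\bar d^T\bar B_k\bar d\quad\text{s.t.}\quad\|c_k+\bar A_k^T\bar d\|\le\xi_k,\quad\|\bar d\|\le\Delta_k. \tag{2.2}$$

*In particular, $s_k\in G_k$.*

*Proof* Put $E_k=B_k-\sigma I$. We show by induction that $\operatorname{range}E_k\subset G_k$, and obtain the conclusion along the way. The inclusion holds for $k=1$ because $E_1=0$.

Suppose that it holds for $k$, and let $\Pi$ be the orthogonal projector onto $G_k$. Then $\Pi g_k=g_k$, $\Pi A_k=A_k$ and, by symmetry, $\Pi E_k\Pi=E_k$. Hence, for every $d$,

$$A_k^T\Pi d=A_k^Td,\qquad\|\Pi d\|\le\|d\|,\qquad\phi_k(d)=\phi_k(\Pi d)+\tfrac\sigma2\|d-\Pi d\|^2 .$$

So $\Pi$ preserves feasibility and strictly improves every point outside $G_k$. Problem (1.2) therefore has the same solutions as its restriction to $G_k$, and the substitution $d=Z_k\bar d$ turns that restriction into (2.2).

In particular, $s_k$ and $B_ks_k=\sigma s_k+E_ks_k$ lie in $G_k$. Now (2.1) gives $\operatorname{range}E_{k+1}\subset G_{k+1}$. □

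*Remark 2.1* Theorem 2.1 contains [5, Theorem 2.1], without the assumption $\xi_1>\min_{\|d\|\le\Delta_1}\|c_1+A_1^Td\|$ made there. The matrices $B_k$ may be indefinite and the solutions need not be unique. Condition (2.1) also admits the symmetric rank-one update, and the formula may change from one iteration to the next.

## 3 The Algorithm

The subspace algorithm of [5] replaces (1.2) by (2.2). We state it in a form that leaves the choice of subspace open.

**Algorithm 3.1** Run Algorithm 1.1 with the following changes. At iteration $k$, take a matrix $Z_k$ with orthonormal columns and a symmetric matrix $\bar B_k$, and put $\bar g_k=Z_k^Tg_k$ and $\bar A_k=Z_k^TA_k$. In Step 1:

- use $\|\bar g_k-\bar A_k\bar A_k^+\bar g_k\|$ in place of $\|p_k\|$ in the stopping test;
- use $\bar A_k$ in place of $A_k$ in (1.3);
- solve (2.2) for $\bar s_k$, and set $s_k=Z_k\bar s_k$.

In (1.4), $B_k$ is any symmetric matrix with $Z_k^TB_kZ_k=\bar B_k$.

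In [5], $Z_k$ is built by Gram–Schmidt orthogonalization and $\bar B_k$ by quasi-Newton updates in reduced coordinates. Our analysis does not depend on how they are produced.

*Remark 3.1* Suppose that $S_k=\operatorname{range}Z_k$ contains $g_k$ and the columns of $A_k$. Since $Z_k^T$ is an isometry on $S_k$,

$$\|\bar g_k-\bar A_k\bar A_k^+\bar g_k\|=\min_\nu\|Z_k^T(g_k-A_k\nu)\|=\|p_k\|.$$

The minima in (1.3) are attained in $\operatorname{range}A_k\subset S_k$, so they too are unchanged. Thus Algorithm 3.1 is Algorithm 1.1 with the constraint $d\in S_k$ added to (1.2). Moreover $P_kS_k\subset S_k$, so $B_k$ enters only through its bilinear form on $S_k$. We may therefore take $B_k=Z_k\bar B_kZ_k^T$, which has the same norm as $\bar B_k$.

## 4 Global Convergence

We work under the following assumptions.

- **A1** The functions $f,h_1,\dots,h_m$ are continuously differentiable.
- **A2** All points $x_k$ and $x_k+s_k$ lie in a compact convex set $\Omega$.
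- **A3** The columns of $A(x)$ are linearly independent for $x\in\Omega$.
- **A4** Each $S_k=\operatorname{range}Z_k$ contains $g_k$ and the columns of $A_k$.
- **A5** $\sup_k\|\bar B_k\|<\infty$.
- **A6** The function $\lambda$ is Lipschitz continuous on $\Omega$.

Assumptions A1–A5 are those of [5], except that we do not require $B_kS_k\subset S_k$. Since $\lambda=(A^TA)^{-1}A^Tg$, assumption A6 follows from the others whenever $g$ and $A$ are Lipschitz on $\Omega$, and in particular for twice continuously differentiable data.

The idea of the next lemma is that giving up a fraction $t^2$ of the radius in the normal direction makes room for a fraction $t$ in the tangential direction. For small $t$ the gain exceeds the loss.

**Lemma 4.1** *Under A1–A6 there are constants $\kappa,C>0$ such that, for all $k$,*

$$R_k\ge\kappa\Delta_k\|c_k\|^2, \tag{4.1}$$

$$Q_k\le\Delta_k\big(C\|c_k\|-\kappa\|p_k\|^2\big). \tag{4.2}$$

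*Proof* We use Remark 3.1 and drop the index $k$. The quantities $g$, $c$, $A^+$ and $B$ are bounded, and so is $\Delta\le\max\{\Delta_1,4\operatorname{diam}\Omega\}$. All constants below are independent of $k$.

The vector $z=-(A^+)^Tc$ is bounded and satisfies $A^Tz=-c$. Choose $\kappa>0$ so that $\kappa\Delta\le1$ and $\kappa\|z\|\le b_2$ at every iteration. Inserting $\kappa\Delta z$ on the right of (1.3) gives $\|c+A^Ts\|\le\xi\le(1-\kappa\Delta)\|c\|$, and (4.1) follows.

Next let $u=(I-P)s=(A^+)^TA^Ts$. From $\|c+A^Ts\|\le\|c\|$ we get $\|A^Ts\|\le2\|c\|$. Hence $u$ and $c+\frac12A^Ts$ are both $O(\|c\|)$. Since

$$\phi(s)-\phi(u)=p^Ts+\tfrac12(s+u)^TBPs,$$

definition (1.4) and A6 yield

$$Q=\phi(s)-\phi(u)+O(\Delta\|c\|). \tag{4.3}$$

By the left inequality in (1.3), there is $v\in\operatorname{range}A$ with $\|v\|\le b_1\Delta$ and $\|c+A^Tv\|\le\xi$. Consider

$$d=(1-\theta)u+\theta v-t\Delta p,\qquad\theta=\frac{t^2\|p\|^2}{1-b_1},$$

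where $t>0$ is a constant so small that $\theta\le1$ at every iteration. In particular $t\|p\|\le1$.

The point $d$ is feasible. It lies in $S$ by A4. It satisfies $\|c+A^Td\|\le\xi$ by convexity, because $A^Tu=A^Ts$ and $A^Tp=0$. Finally, $(1-\theta)u+\theta v$ is orthogonal to $p$ and has norm at most $(1-t^2\|p\|^2)\Delta$, so

$$\|d\|^2\le\big[(1-t^2\|p\|^2)^2+t^2\|p\|^2\big]\Delta^2\le\Delta^2 .$$

Consequently $\phi(s)\le\phi(d)$. We have $d-u=-t\Delta p+O(t^2\Delta\|p\|^2)$ and $g^Tp=\|p\|^2$. As $\Delta$ is bounded, it follows that

$$\begin{aligned}\phi(s)-\phi(u)&\le g^T(d-u)+u^TB(d-u)+\tfrac12(d-u)^TB(d-u)\\&\le-t\Delta\|p\|^2+C_1t^2\Delta\|p\|^2+C_1\Delta\|c\|,\end{aligned}$$

with $C_1$ independent of $t$. Fix $t\le1/(2C_1)$ and reduce $\kappa$, if necessary, so that $\kappa\le t/2$. Then (4.3) gives (4.2). □

*Remark 4.1* The lemma shows that an iteration is well defined unless $x_k$ is a Kuhn–Tucker point. If $c_k\ne0$, then $R_k>0$, and $D_k<0$ by (1.6). If $c_k=0$ and $p_k\ne0$, then $Q_k<0$, so Step 2 makes no change and again $D_k<0$.

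**Theorem 4.1** *Under A1–A6, Algorithm 3.1 stops after finitely many iterations for every $\varepsilon_s>0$. If the stopping test is removed, every infinite run satisfies*

$$\liminf_{k\to\infty}\big(\|c_k\|+\|P_kg_k\|\big)=0. \tag{4.4}$$

*Proof* If either assertion fails, there are an infinite run and an $\varepsilon>0$ with $\|c_k\|+\|p_k\|\ge\varepsilon$ for all large $k$. We consider only such $k$. Choose $\delta\in(0,\varepsilon/2]$ with $(C+1)\delta\le\kappa\varepsilon^2/4$. Lemma 4.1 leaves two cases.

- If $\|c_k\|\le\delta$, then $\|p_k\|\ge\varepsilon/2$ and $Q_k\le-\delta\Delta_k$. So $\mu_k$ is not increased, and $D_k\le-\delta\Delta_k$.
- If $\|c_k\|>\delta$, then $2Q_k/R_k\le2C/(\kappa\delta)$. So $\mu_k$ can be increased only while it is below this constant. By (1.6), $D_k\le-\frac12\mu_1\kappa\delta^2\Delta_k$.

Every increase at least doubles $\mu_k$. Hence, for all large $k$, the parameter $\mu_k=\mu$ and the function $\psi_k=\psi$ are fixed, and

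$$D_k\le-\eta\Delta_k \tag{4.5}$$

with a constant $\eta>0$.

Let the subscript $+$ denote evaluation at $x_k+s_k$. The definitions give

$$\begin{aligned}(\rho_k-1)D_k={}&(f_+-f_k-g_k^Ts_k)-\lambda_k^T(c_+-c_k-A_k^Ts_k)-\tfrac12s_k^TB_kP_ks_k\\&-(\lambda_+-\lambda_k)^T\big(c_+-c_k-\tfrac12A_k^Ts_k\big)+\mu\big(\|c_+\|^2-\|c_k+A_k^Ts_k\|^2\big).\end{aligned}$$

The matrices $B_k$ are bounded, and $g$, $A$ and $\lambda$ are uniformly continuous on $\Omega$. So each term on the right is $o(\|s_k\|)$ as $\|s_k\|\to0$, uniformly in $k$. By (4.5), $|D_k|\ge\eta\|s_k\|$. Hence there is $\tau>0$ such that $\rho_k<0.1$ forces $\|s_k\|\ge\tau$, and thus $\Delta_{k+1}\ge\tau/4$. No other iteration reduces the radius, so $\inf_k\Delta_k>0$.

The values $\psi(x_k)$ are bounded below and eventually nonincreasing. By (4.5), they fall by at least a fixed amount whenever $\rho_k\ge0.1$. Therefore $\rho_k<0.1$ for all large $k$. But then $\Delta_{k+1}\le\Delta_k/4$ for all large $k$, contradicting $\inf_k\Delta_k>0$. □

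*Remark 4.2* The choice $Z_k=I$ gives the same conclusion, under the same assumptions, for Algorithm 1.1.

## 5 A Counterexample

This section is not needed for the preceding proofs. It shows that A6 cannot be deleted from Theorem 4.1, so that [5, Theorem 4.1] does not hold exactly as printed. We perturb a linear objective near those trial points that we want the algorithm to reject.

**Proposition 5.1** *Let $n=2$, $m=1$, $b_2=3/5$ and $b_1=4/5$. There are a problem (1.1) and an infinite run of Algorithm 3.1, with damped BFGS updates and suitable $\xi_k$ satisfying (1.3), such that A1–A5 hold, $S_k=G_k=\mathbb R^2$, $s_k\ne0$ and $\|p_k\|=1$ for all $k$.*

*Proof* Write $x=(x^{(1)},x^{(2)})$, and put $c(x)=x^{(2)}$, $e=(4,-3)/5$ and $e'=(3,-4)/5$.

*The objective.* Starting from a small $t_1>0$, let $\ell_j$ be the largest integer power of $4$ not exceeding $t_j^2$, and let $t_{j+1}=t_j-\ell_j$. Then $t_j\downarrow0$ and $\ell_{j+1}\in\{\ell_j,\ell_j/4\}$. Put $w_j=-t_je$ and $\gamma_j=c(w_j)=3t_j/5$. For $\Delta\in\{\ell_j,4\ell_j,16\ell_j\}$, the numbers $\gamma_j$ and $\Delta/\gamma_j$ are $O(t_j)$. They therefore tend to zero, and they are uniformly small when $t_1$ is small.

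For $\Delta\in\{4\ell_j,16\ell_j\}$, consider the point $z=w_j+\Delta e'$. Its coordinates in the basis $(e,e')$ are $(-t_j,\Delta)$. In these coordinates, the squares of half-side $\ell_j/3$ centred at the points $z$ are pairwise disjoint and miss the line $\mathbb Re$. Take a smooth function $\chi$ that equals $1$ near the origin and is supported in the coordinate square of half-side $1/3$ about the origin. Define

$$f(x)=-x^{(1)}+\sum_{j\ge1}\ \sum_{\Delta\in\{4\ell_j,16\ell_j\}}\chi\Big(\frac{x-z}{\ell_j}\Big)\Big[\frac{\Delta^2}{\gamma_j}+2\gamma_j\Delta-\frac{3\Delta}{5\gamma_j}\big(x^{(2)}-z^{(2)}\big)\Big].$$

The summands have disjoint supports, and their values and gradients are $O(t_j)$. The series thus converges uniformly together with its gradient, and $f$ is continuously differentiable. At each $w_j$ we have $g=p=(-1,0)$ and $\lambda=0$. At each $z$ we have $\lambda=-3\Delta/(5\gamma_j)$.

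*The steps.* Start with $x_1=w_1$, $\Delta_1=\ell_1$, $B_1=I$ and $\mu_1=1$. Then $G_k=\mathbb R^2$ for all $k$. While the iterates remain among the $w_j$, we have $y_k=0$. Powell's damping rule then takes $\theta=0.8$, and the update subtracts $0.8\,Bss^TB/(s^TBs)$ from $B$. So $0\prec B_k\preceq I$, whether or not updates are skipped at rejected steps.

Suppose that $x_k=w_j$, $\mu_k=1$ and $\Delta_k=\Delta\in\{\ell_j,4\ell_j,16\ell_j\}$. Let $(a,-b)$ be $e$ if $\Delta=\ell_j$, and $e'$ otherwise. Choose $\xi_k=\gamma_j-b\Delta$, which satisfies (1.3). The point $s=\Delta(a,-b)$ is feasible for (1.2). If $s+q$ is also feasible, the two constraints give $aq^{(1)}\le bq^{(2)}\le0$, whence $-q^{(1)}\ge b\|q\|$. Therefore

$$\phi_k(s+q)-\phi_k(s)\ge(b-\Delta)\|q\|.$$

It follows that $s_k=s$ and $0<R_k\le2\gamma_j\Delta$.

If $\Delta>\ell_j$, the trial point is $z$, and

$$Q_k=-\frac{6\Delta^2}{25\gamma_j}+O(\Delta^2)<0,\qquad\psi_k(z)-\psi_k(w_j)=\frac{13\Delta^2}{25\gamma_j}+2\gamma_j\Delta-R_k>0 .$$

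So $\mu_k$ is unchanged, the step is rejected, and $\Delta_{k+1}=\Delta/4$.

If $\Delta=\ell_j$, the trial point is $w_{j+1}$, and

$$Q_k=-\tfrac45\Delta+O(\Delta^2)<0,\qquad\psi_k(w_{j+1})-\psi_k(w_j)=-\tfrac45\Delta-R_k .$$

So $\mu_k$ is unchanged and $\rho_k=1+O(\Delta)>0.9$. The step is accepted, and $\Delta_{k+1}=4\ell_j\in\{4\ell_{j+1},16\ell_{j+1}\}$.

By induction every iterate is one of the $w_j$, and $\|p_k\|=1$. The run never stops if $\varepsilon_s<1$. The iterates, the trial points and the matrices $B_k$ are bounded, and $A$ is constant and nonzero, so A1–A5 hold. □

## 6 Conclusion and Future Research

When $B_1=\sigma I$ with $\sigma>0$ and the updates satisfy (2.1), the subspace property of the CDT step follows from the single invariant $\operatorname{range}(B_k-\sigma I)\subset G_k$. Under A1–A6, global convergence follows from two estimates that are both linear in the radius. The example of Sect. 5 exploits the freedom in $\xi_k$ allowed by $b_2<b_1$. We have not determined whether A6 can be omitted when $b_1=b_2$.
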